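# BREAKDOWN OF THE TWO-SIDED EIGENVALUE FLOW AND ITS EULER DISCRETIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embree and Lehoucq asked how often their two-sided eigenvalue flow blows up and how faithfully a discretization reproduces this behavior. We address both questions for the forward Euler method. Let $\mathbf A$ belong to a class containing almost every real matrix and every nonscalar matrix that is diagonalizable over the reals. From almost every real start for which the flow blows up, and for every sufficiently small step $h$, the iteration either divides by zero or is trapped by the singularity forever. In the trap, the Rayleigh quotients diverge like $\pm2(-1)^j\sqrt j/h$, the invariant of the flow grows like $4^jj!\,e^{O(\sqrt j)}$, and the iterates converge in direction to a mixture of two eigenvectors. For every fixed $h>0$, an open set of starts is trapped. For independent real Gaussian starts in dimension $n$, we obtain a sharp lower bound on the blow-up probability when the leftmost eigenvalue is simple. The bound is at least $\frac12-\frac1{2\sqrt n}$. For the tridiagonal test family of Embree and Lehoucq, the probability tends to one.

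**Key words.** eigenvalues, dynamical systems, serious breakdown, forward Euler method, backward heat equation

**AMS subject classifications.** 15A18, 37M05, 65F15, 65L20

## 1. Introduction.

Let $\mathbf A\in\mathbb R^{n\times n}$, $n\ge2$, be a matrix whose leftmost eigenvalue is wanted together with its right and left eigenvectors. Choose a step $h>0$ and vectors $\mathbf p_0,\mathbf q_0$, and iterate

$$
\begin{aligned}\mathbf p_{j+1}&=\mathbf p_j+h(\theta_j-\mathbf A)\mathbf p_j,\\ \mathbf q_{j+1}&=\mathbf q_j+h(\bar\theta_j-\mathbf A^*)\mathbf q_j,\end{aligned}\qquad \theta_j=\frac{\mathbf q_j^*\mathbf A\mathbf p_j}{\mathbf q_j^*\mathbf p_j}.\tag{1.1}
$$

This is the forward Euler method for the two-sided flow

$$
\dot{\mathbf p}=(\theta-\mathbf A)\mathbf p,\qquad \dot{\mathbf q}=(\bar\theta-\mathbf A^*)\mathbf q,\qquad \theta=\frac{\mathbf q^*\mathbf A\mathbf p}{\mathbf q^*\mathbf p},\tag{1.2}
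$$

which conserves $\mathbf q^*\mathbf p$. Extending a formula of Nanda [11], Embree and Lehoucq [6, Theorem 4.1] showed that

$$
\mathbf p(t)=\pi(t)e^{-t\mathbf A}\mathbf p_0,\qquad \mathbf q(t)=\overline{\pi(t)}e^{-t\mathbf A^*}\mathbf q_0,\qquad \pi(t)^2=\frac{\mathbf q_0^*\mathbf p_0}{\mathbf q_0^*e^{-2t\mathbf A}\mathbf p_0}.\tag{1.3}
$$

The flow therefore blows up at the first positive zero of the denominator, if there is one. They proved that sufficiently accurate starts avoid blow-up [6, Theorem 4.2], and they closed their section 4 by asking how frequent breakdown is and how closely discretizations follow the flow. From experiments and an upper bound on the drift of $\mathbf q_j^*\mathbf p_j$ [6, Theorem 6.1], they concluded that (1.1) cannot get past the singularity.

An upper bound cannot establish that conclusion, and there is reason to doubt it. Only the scalar $\pi(t)$ in (1.3) is singular. The directions pass smoothly through the pole, so an iteration that landed on the far side might go on to converge.

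We prove that, for generic data and small steps, this does not happen (Theorem 4.5). Barring an exact division by zero, the iteration oscillates about the pole forever, with

$$
h\theta_j=\pm2(-1)^j\sqrt j+O(1),\qquad |\mathbf q_j^*\mathbf p_j|=4^jj!\,e^{O(\sqrt j)}.
$$

The leading terms do not depend on $\mathbf A$. The oscillation also drives a slow motion that is absent from (1.2): the pole moves as a zero of a solution of the backward heat equation, with $\frac{h^2}4\log j$ serving as time. This motion removes every spectral component except two, which belong to adjacent real eigenvalues or to a conjugate pair. As $h\to0$, the probability of this outcome tends to the probability of blow-up, for which Theorem 5.2 gives sharp bounds. Thus the almost-everywhere convergence and the drift estimate that hold for the one-sided system [6, Theorems 4.4 and 6.2] have no two-sided counterparts.

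Several lines of earlier work are related. Kodama and Ye [8, 9] describe blow-up in the indefinite Toda lattice through zeros of exponential sums, and observe that nonreal eigenvalues force such zeros. Our function $F$ in (2.2) is a tau function of that hierarchy, in its first two times. Selection of two eigenvectors recalls Akaike's theorem on steepest descent [1] and Forsythe's conjecture; see [7] and its recent resolution [3]. Those results concern positive spectral weights, whereas the present phenomenon comes from cancellation among the weights. A slow drift produced by a period-two oscillation is known for gradient descent at the edge of stability [2]. The probability that a random polynomial or a random solution of the heat equation has no zero is studied in [4, 5]. We know of no earlier analysis of (1.1) beyond the blow-up time.

Section 2 reduces the iteration to spectral weights and states the genericity assumptions. Section 3 follows a pole under the backward heat flow. Section 4 shows that the Euler iterates track this pole for all time, which gives the main result. Section 5 estimates how often this occurs. Arithmetic is exact throughout.

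## 2. Spectral weights and generic data.

Let $\mathbf A$ be real and diagonalizable over $\mathbb C$, with distinct eigenvalues $\lambda_1,\dots,\lambda_d$, $d\ge2$, and spectral projectors $\mathbf P_1,\dots,\mathbf P_d$. The eigenvalues may have any multiplicities. The *weights* and *moments* of a pair $(\mathbf p,\mathbf q)$ are

$$
a_i=\mathbf q^*\mathbf P_i\mathbf p,\qquad m_r(a)=\sum_ia_i\lambda_i^r=\mathbf q^*\mathbf A^r\mathbf p,
$$

and we put $\|a\|=\sum_i|a_i|$. Then $\theta=m_1/m_0$. One step of (1.1) multiplies both $\mathbf P_i\mathbf p$ and $\mathbf q^*\mathbf P_i$ by $1+h(\theta-\lambda_i)$, so the new weights are

$$
a_i'=(1+h\theta-h\lambda_i)^2a_i.\tag{2.1}
$$

If $1+h\theta\neq0$, they are proportional to $(1-\tau\lambda_i)^2a_i$, where $\tau=h/(1+h\theta)$. The expansion $(1-\tau\lambda)^2=\exp(-2\tau\lambda-\tau^2\lambda^2+O(\tau^3))$ suggests introducing two times:

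$$
a_i(t,s)=a_ie^{-2t\lambda_i-s\lambda_i^2},\qquad F(t,s)=\sum_ia_i(t,s)=\mathbf q^*e^{-2t\mathbf A-s\mathbf A^2}\mathbf p.\tag{2.2}
$$

In terms of the moments of $a(t,s)$,

$$
F=m_0,\qquad F_t=-2m_1,\qquad F_s=-m_2=-\tfrac14F_{tt}.\tag{2.3}
$$

By (1.3), the weights of the flow at time $t$ are proportional to $a(t,0)$.

Let $\Lambda$ be the set of eigenvalues $\lambda=x_\lambda+\mathrm iy_\lambda$ with $y_\lambda\ge0$, and define $g_\lambda(\xi)=\operatorname{Re}\,(\lambda-\xi)^2$ for real $\xi$.

**Definition 2.1.** *The matrix $\mathbf A$ is* admissible *if the following hold.*

(H1) *The members of $\Lambda$ have distinct real parts.*

(H2) *No three of the functions $g_\lambda$, $\lambda\in\Lambda$, agree at one point.*

(H3) *If $g_\lambda(\xi)=g_\mu(\xi)$ for distinct $\lambda,\mu\in\Lambda$, then the numbers $\operatorname{Im}\,(\nu-\xi)^2$, for the nonreal $\nu\in\{\lambda,\mu\}$, are linearly independent over $\mathbb Q$.*

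*A real pair $(\mathbf p,\mathbf q)$ is* regular *if $\mathbf q^T\mathbf p$ and all the weights are nonzero, $F(\cdot,0)$ has no multiple real zero, and $F(\cdot,s)$ has no real zero of multiplicity three or more for any real $s$.*

**Lemma 2.2.** *Every nonscalar matrix that is diagonalizable over $\mathbb R$ is admissible, and so is almost every real matrix. For each admissible matrix, almost every real pair is regular.*

*Proof.* For a real spectrum, (H1) and (H2) are immediate and (H3) is vacuous. In general, (H2) can fail only if three of the points $(x_\lambda,x_\lambda^2-y_\lambda^2)$ are collinear. With $D=x_\lambda-x_\mu$, the numbers in (H3) are

$$
y_\lambda(y_\lambda^2-y_\mu^2+D^2)/D,\qquad y_\mu(y_\lambda^2-y_\mu^2-D^2)/D.
$$

Thus (H1)–(H3) exclude countably many nontrivial polynomial relations among the real parts and the nonzero imaginary parts. Almost every matrix has simple eigenvalues, and near such a matrix these parameters define a submersion. The excluded matrices therefore form a null set.

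Next fix a real $\mathbf p$ with all $\mathbf P_i\mathbf p\ne\mathbf 0$. For almost every $\mathbf q$, the weights and their sum are nonzero. If $d=2$, this already excludes $m_0=m_1=0$ at every $(t,s)$. If $d\ge3$, put $\mathbf u=e^{-2t\mathbf A-s\mathbf A^2}\mathbf p$. The vectors $\mathbf u,\mathbf{Au},\mathbf A^2\mathbf u$ are independent. Hence the vectors $\mathbf q$ orthogonal to all three for some $(t,s)$ form a smooth image of a manifold of dimension $2+(n-3)$, which is a null set. Multiple zeros at $s=0$ are excluded in the same way, with dimension $1+(n-2)$. Fubini's theorem completes the proof. □

## 3. Continuation of a pole.

The poles of the flow are zeros of $F(\cdot,0)$. We now determine where such a zero goes as $s$ increases. The argument compares dominant exponentials, as is customary for tau functions in soliton theory.

**Theorem 3.1.** *Let $\mathbf A$ be admissible, let $F$ belong to a regular pair, and suppose $F(t_*,0)=0$ with $t_*$ real. There is a smooth function $T:[0,\infty)\to\mathbb R$ with $T(0)=t_*$ and $F(T(s),s)=0$. There are also distinct eigenvalues $\lambda_k,\lambda_l$, either both real or conjugate, such that with*

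$$
\xi=\tfrac12(\lambda_k+\lambda_l),\qquad \psi(z)=(z-\lambda_k)(z-\lambda_l),
$$

*the function $T(s)+\xi s$ is bounded and*

$$
\operatorname{Re}\psi(\lambda_i)>0\qquad(i\ne k,l).\tag{3.1}
$$

*Moreover, for some $K_0$ the weights $\widehat a(s)=a(T(s),s)$ satisfy*

$$
\|\widehat a(s)\|\le K_0|m_1(\widehat a(s))|\qquad(s\ge0).\tag{3.2}
$$

*Proof.* Combining conjugate terms gives $F=\sum_{\lambda\in\Lambda}R_\lambda\cos\phi_\lambda$, where

$$
R_\lambda=c_\lambda\big|e^{-2t\lambda-s\lambda^2}\big|,\qquad \phi_\lambda=\phi_\lambda^0+2y_\lambda(t+x_\lambda s),\qquad c_\lambda>0,
$$

and $\cos\phi_\lambda\equiv\pm1$ for real $\lambda$. For every real $\xi$,

$$
R_\lambda=c_\lambda\exp\big(s\xi^2-sg_\lambda(\xi)-2x_\lambda(t+\xi s)\big).\tag{3.3}
$$

Say that $\lambda$ *dominates* where $R_\lambda>\sum_{\mu\ne\lambda}R_\mu$. If $\lambda$ dominates at a zero of $F$, then $\phi_\lambda\notin\pi\mathbb Z$. Fix $\omega>0$ exceeding $\pi/(2y_\lambda)$ for all nonreal $\lambda\in\Lambda$. We obtain the following rule.

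(D) If $\lambda$ dominates along a continuous arc of zeros $(T(s),s)$, then $\lambda$ is nonreal and $T(s)+x_\lambda s$ varies by less than $\omega$ on the arc.

• *The zero persists and stays simple.* By regularity, $t_*$ is simple. Let $[0,s_*)$ be the maximal interval on which it continues as a simple zero $T(s)$, and suppose $s_*<\infty$. By (H1), a single term dominates for all large positive $t$, and a single term for all large negative $t$, uniformly for $s\in[0,s_*]$. So (D) shows that $T$ is bounded, and the curve has a limit point $(t^\circ,s_*)$.

If $F_t\ne0$ there, the implicit function theorem extends $T$ past $s_*$. If $F_t=0$, then $F_{tt}\ne0$ by regularity, and (2.3) shows that the nearby zeros form a curve

$$
s=s_*+2(t-t^\circ)^2+O(|t-t^\circ|^3).
$$

This curve has no nearby points with $s<s_*$. Both cases are contradictory, so $s_*=\infty$.

• *The ratio $\zeta(s)=-T(s)/s$ has a finite limit.* Suppose $\liminf\zeta<\limsup\zeta$. The differences $g_\lambda-g_\mu$ are nonconstant affine functions. Hence there is a compact interval $I$ of positive length, strictly between these limits, on which one $g_\lambda$ is strictly smallest and which excludes $x_\lambda$. By (3.3), $\lambda$ dominates whenever $s$ is large and $-t/s\in I$. If $\zeta$ stays in $I$ during a late interval $[s_1,s_2]$, then (D) gives

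$$
|\zeta(s_2)-x_\lambda|\le|\zeta(s_1)-x_\lambda|+\omega/s_2.
$$

Late crossings of $I$ in the direction away from $x_\lambda$ are therefore impossible, a contradiction.

If $\zeta\to\pm\infty$, the rightmost or leftmost $\lambda$ eventually dominates along the curve, and (D) gives $\zeta\to x_\lambda$, again a contradiction. Thus $\zeta\to\xi$ for some real $\xi$.

By (H2), either one or two members of $\Lambda$ minimize $g_\lambda(\xi)$. A unique minimizer $\lambda$ eventually dominates. By (D) it is nonreal, $T(s)+x_\lambda s$ is bounded, and $\xi=x_\lambda$. In this case take $\lambda_k=\lambda$ and $\lambda_l=\bar\lambda$.

• *With two minimizers, the curve stays in a strip.* Let the minimizers be $\lambda,\mu$, with $\beta=x_\mu-x_\lambda>0$. Put $u=t+\xi s-u^0$, where the constant $u^0$ makes $R_\lambda/R_\mu=e^{2\beta u}$. By (3.3), there is $\delta>0$ such that every other amplitude is $o(\min\{R_\lambda,R_\mu\})$ as $s\to\infty$, uniformly for $|u|\le\delta s$. In this wedge, for large $s$, $\lambda$ dominates where $u\ge1$ and $\mu$ dominates where $u\le-1$.

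Along the curve, $u(s)=o(s)$. On any late interval where $u(s)\ge1$, (D) shows that $\lambda$ is nonreal and that $u(s)+(x_\lambda-\xi)s$ varies by less than $\omega$. Here $x_\lambda\neq\xi$ by (H3), so the interval is bounded. On an excursion with $u=1$ at both ends, the duration is at most $\omega/|x_\lambda-\xi|$, and hence $u\le1+2\omega$ throughout. The same reasoning applies where $u\le-1$. Therefore $|u(s)|\le U$ for some $U$ and all $s$.

• *Both minimizers are real.* Suppose not. Uniformly for $|u|\le U$,

$$
F/\sqrt{R_\lambda R_\mu}=e^{\beta u}\cos\phi_\lambda+e^{-\beta u}\cos\phi_\mu+o(1).\tag{3.4}
$$

On the line $u=0$, the phase $\phi_\nu$ has speed $2y_\nu(x_\nu-\xi)=\operatorname{Im}\,(\nu-\xi)^2$. By (H3) and Kronecker's theorem, there are times $s_r\to\infty$ at which both cosines on this line tend to the same value $\epsilon\in\{1,-1\}$.

For $0\le u\le U$, set $\Gamma(u)=-u/(x_\lambda-\xi)$ if $\lambda$ is nonreal, and $\Gamma(u)=0$ otherwise. Define $\Gamma$ on $[-U,0]$ in the same way using $\mu$. On each half of the path $s=s_r+\Gamma(u)$, the phase of the larger term is constant. Along these paths, (3.4) converges uniformly to

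$$
\epsilon\big(e^{\beta|u|}+e^{-\beta|u|}\cos(c_\pm u)\big),
$$

with constants $c_\pm$ for the two halves. This function has no zero on $[-U,U]$, so for large $r$ the path contains no zero of $F$. But $s-s_r-\Gamma(u(s))$ changes sign as $s$ increases, so the curve of zeros meets the path. This contradiction shows that $\lambda$ and $\mu$ are real. Their midpoint is then $\xi$, and we take them as $\lambda_k,\lambda_l$.

• *The remaining weights become negligible.* In either case $\psi(z)=(z-\xi)^2-(\lambda_k-\xi)^2$, so minimality gives (3.1). By (3.3), $\widehat a_i=o(|\widehat a_k|)$ for $i\ne k,l$. Since $m_0(\widehat a)=0$, it follows that

$$
\widehat a_l/\widehat a_k\to-1,\qquad m_1(\widehat a)/\widehat a_k\to\lambda_k-\lambda_l.
$$

This proves (3.2) for large $s$. Simplicity of the zero proves it on compact intervals. □

When $\lambda_k$ and $\lambda_l$ are real, (3.1) shows that no eigenvalue has real part between them.

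## 4. The discrete dynamical system.

We first name the behavior to be established. The notation $f_j\asymp g_j$ means that $f_j/g_j$ lies between two positive constants for large $j$.

**Definition 4.1.** *The iteration* (1.1) *is* trapped *if it is defined for all $j$ and there are distinct eigenvalues $\lambda_k,\lambda_l$, both real or conjugate and satisfying* (3.1), *with the following properties.*

(a) *For one choice of sign, $h\theta_j=\pm2(-1)^j\sqrt j+O(1)$. Also $\theta_j+\theta_{j+1}\to\lambda_k+\lambda_l-2/h$.*

(b) *$|\mathbf q_j^*\mathbf p_j|=4^jj!\,e^{O(\sqrt j)}$.*

(c) *The lines spanned by $\mathbf p_j$ and $\mathbf q_j$ converge to those spanned by mutually orthogonal vectors*

$$
\mathbf p_\infty=\alpha_k\mathbf P_k\mathbf p_0+\alpha_l\mathbf P_l\mathbf p_0,\qquad \mathbf q_\infty=\bar\alpha_k\mathbf P_k^*\mathbf q_0+\bar\alpha_l\mathbf P_l^*\mathbf q_0,
$$

*in which all four terms are nonzero. In particular, neither limit is an eigenvector of the corresponding matrix $\mathbf A$ or $\mathbf A^*$.*

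(d) *If $d\ge3$ and $\Delta=\min_{i\ne k,l}\operatorname{Re}\psi(\lambda_i)$, then*

$$
\sum_{i\ne k,l}\|\mathbf P_i\mathbf p_j\|\big/\|\mathbf p_j\|\asymp j^{-h^2\Delta/8}.
$$

The constants here may depend on $\mathbf A$, $h$, and the start. If the iteration restarted from some $(\mathbf p_J,\mathbf q_J)$ is trapped, then so is the original one.

### 4.1. One step near breakdown.

Let $\mathcal C_K=\{a\ne0:\|a\|\le K|m_1(a)|\}$. For $a\in\mathcal C_K$ with $m_0\ne0$, put

$$
z=h\theta,\qquad b_r=h^{r-1}m_r/m_1,\qquad w=1+z-\tfrac12b_2.
$$

On $\mathcal C_K$ we have $b_r=O(h^{r-1})$. Equation (2.1) gives $m_r'=(1+z)^2m_r-2h(1+z)m_{r+1}+h^2m_{r+2}$, that is,

$$
\begin{aligned}m_0'/(hm_1)&=z^{-1}-z+b_2,\\ m_1'/m_1&=(1+z)^2-2(1+z)b_2+b_3,\\ hm_2'/m_1&=(1+z)^2b_2-2(1+z)b_3+b_4.\end{aligned}\tag{4.1}
$$

The variable $w$ is chosen so that the matrix drops out of the first two terms of its update.

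**Lemma 4.2.** *Fix $K$ and $\bar h$. Uniformly for $a\in\mathcal C_K$ with $m_0\ne0$ and for $0<h\le\bar h$, if $|w|$ is sufficiently large then $m_0'm_1'\ne0$ and*

$$
w'=-w-\frac2w+O(|w|^{-2}),\qquad (w')^2=w^2+4+O(|w|^{-1}).\tag{4.2}
$$

*Proof.* Since $w-z$ is bounded, the first claim follows from (4.1). With $y=z-b_2$ and $V=b_3-b_2^2$, taking ratios in (4.1) gives

$$
z'=-\frac{(y+1)^2+V}{y-1/z}=-z+b_2-2-\frac{2+V}z+O(|z|^{-2}),
$$

$$
b_2'=b_2-\frac{2V}z+O(|z|^{-2}).
$$

The terms containing $V$ cancel in $w'=1+z'-b_2'/2$. □

Passing to $w^2$ is the usual change of variable at a parabolic fixed point with multiplier $-1$; see [10, section 10]. The difficulty here is to keep the weights in $\mathcal C_K$, because they move an infinite distance in $s$.

### 4.2. A trapping region.

According to (4.2), $\tau_j$ should have size $j^{-1/2}$. Then $\sum|\tau_j|^2$ diverges but $\sum|\tau_j|^3$ converges, so the two times in (2.2) should describe the entire orbit.

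**Proposition 4.3.** *In the setting of Theorem* 3.1, *fix $\bar h>0$. There are $K,\varepsilon>0$ and $\Omega\ge2$ such that the set*

$$
\mathcal U=\big\{\big(c\,a_i(t_*,0)e^{f_i}\big)_i:\ c\in\mathbb C\setminus\{0\},\ f_i\in\mathbb C,\ |f_i|<\varepsilon\big\}
$$

*lies in $\mathcal C_K$ and has the following property. For $0<h\le\bar h$, the iteration is trapped from every real or complex start whose weights lie in $\mathcal U$ and satisfy*

$$
m_0\ne0,\qquad |w_0|>\Omega,\qquad |\operatorname{Im}w_0|<1.\tag{4.3}
$$

*Proof.* Constants $C$ depend only on $\mathbf A$, $K_0$, and $\bar h$.

• *A large Rayleigh quotient keeps the weights near the curve.* Consider weights

$$
c\,\widehat a_i(s)e^{-2\eta\lambda_i+f_i},\qquad s\ge0,\quad|\eta|\le\rho,\quad|f_i|\le\rho^2,\tag{4.4}
$$

with $c\ne0$, $\eta$, and $f_i$ complex. By (3.2) and Taylor expansion, their moments satisfy

$$
m_0=c\,m_1(\widehat a)\big(-2\eta+O(\rho^2)\big),\qquad m_1=c\,m_1(\widehat a)\big(1+O(\rho)\big),
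$$

uniformly in $s$. Fix $\rho$ so small that all these weights lie in $\mathcal C_K$, with $K=2K_0$, and satisfy $|m_0/m_1+2\eta|\le\rho/2$. For such weights,

$$
|1/\theta|\le\rho/2\quad\Longrightarrow\quad|\eta|\le\rho/2.\tag{4.5}
$$

Set $\varepsilon=\rho^2/2$. Note also that $|T'|=|m_2(\widehat a)/(2m_1(\widehat a))|\le C$.

• *The orbit never leaves the region* (4.4). Starting from $t_0=t_*$, $s_0=0$, and the given $f_i^{(0)}$, define

$$
t_{j+1}=t_j+\tau_j,\qquad s_{j+1}=s_j+|\tau_j|^2,\qquad \eta_j=t_j-T(s_j),
$$

$$
f_i^{(j+1)}=f_i^{(j)}+2\log(1-\tau_j\lambda_i)+2\tau_j\lambda_i+|\tau_j|^2\lambda_i^2.
$$

By (2.1), the weights at step $j$ are proportional to $\widehat a_i(s_j)\exp(-2\eta_j\lambda_i+f_i^{(j)})$. Put $N_j=\operatorname{Re}(w_0^2)+3j$, so that $N_0\ge\Omega^2-2$. We claim that if $\Omega$ is large enough, then at every step $m_0\ne0$ and

$$
|\eta_j|\le\rho,\qquad |f_i^{(j)}|\le\rho^2,\qquad \operatorname{Re}(w_j^2)\ge N_j.\tag{4.6}
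$$

This holds for $j=0$. Assume it through step $j$. Lemma 4.2 applies at all these steps. It gives $m_0\ne0$ and the last inequality of (4.6) at step $j+1$. For $r\le j$, it also gives

$$
|\operatorname{Im}(w_r^2)|\le2|w_0|+C\sum_{i<r}N_i^{-1/2}\le CN_r^{1/2}.
$$

Since $(\operatorname{Re}w_r)^2\ge N_r$, we have $|\operatorname{Im}w_r|\le C$. From $\tau=h/(w+b_2/2)$ we obtain

$$
|\tau_r|\le CN_r^{-1/2},\qquad |\operatorname{Im}\tau_r|\le CN_r^{-1}.
$$

Consequently

$$
|f_i^{(r+1)}-f_i^{(r)}|\le C\big(|\tau_r|^3+|\tau_r||\operatorname{Im}\tau_r|\big)\le CN_r^{-3/2}.\tag{4.7}
$$

Summation gives $|f_i^{(j+1)}|\le\varepsilon+C/\Omega\le\rho^2$. Finally, $|1/\theta_j|\le C/\Omega$, so (4.5) gives $|\eta_j|\le\rho/2$. Hence

$$
|\eta_{j+1}|\le\rho/2+|\tau_j|+C|\tau_j|^2\le\rho.
$$

The requirements on $\Omega$ do not depend on $j$ or $h$, and the induction is complete.

• *The scalar asymptotics follow.* From here on, constants may depend on the orbit. Summing (4.2) gives $w_j^2=4j+O(\sqrt j)$, and (4.2) also gives $w_j+w_{j+1}\to0$. This proves the first part of (a). By (4.1),

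$$
\frac{\mathbf q_{j+1}^*\mathbf p_{j+1}}{\mathbf q_j^*\mathbf p_j}=1-z_j^2+O(|z_j|)=-4j\big(1+O(j^{-1/2})\big),
$$

which proves (b). Furthermore $|\tau_j|^2=h^2/(4j)+O(j^{-3/2})$, so

$$
s_j=\tfrac14h^2\log j+O(1).\tag{4.8}
$$

• *The directions converge.* The sequence $u_j=t_j-t_*+\xi s_j$ is bounded, by Theorem 3.1 and (4.6). Up to a factor independent of $i$, the first $j$ steps multiply $\mathbf P_i\mathbf p_0$ and $\mathbf q_0^*\mathbf P_i$ by

$$
\exp\Big(-u_j\lambda_i-\tfrac12s_j\psi(\lambda_i)+\tfrac12\big(f_i^{(j)}-f_i^{(0)}\big)\Big).\tag{4.9}
$$

The sequences $f_i^{(j)}$ converge, by (4.7). Thus (3.1) and (4.8) prove (d).

Since $|m_0|/\|a\|=O(1/|\theta_j|)\to0$, the ratio of the $l$th weight to the $k$th tends to $-1$. By (4.9), $e^{2u_j(\lambda_k-\lambda_l)}$ converges, so the bounded sequence $u_j$ has finitely many limit points. Its increments tend to zero, so it converges. Now (4.9) proves (c). Finally, $m_2/m_1\to\lambda_k+\lambda_l$, and so $w_j+w_{j+1}\to0$ yields the rest of (a). □

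**Corollary 4.4.** *For every admissible $\mathbf A$ and every $h>0$, the trapped starts include an open subset of $\mathbb C^n\times\mathbb C^n$ that meets $\mathbb R^n\times\mathbb R^n$.*

*Proof.* Choose real $\mathbf p,\mathbf q$ with $\mathbf q^T\mathbf p=0\ne\mathbf q^T\mathbf{Ap}$. Then $F(\cdot,0)$ changes sign, and the same holds for some nearby regular pair. Replace $(\mathbf p,\mathbf q)$ by that pair and let $t_*$ be a real zero. The pair $(e^{-t\mathbf A}\mathbf p,e^{-t\mathbf A^T}\mathbf q)$ has weights $a(t,0)$. For real $t\ne t_*$ close to $t_*$, these lie in $\mathcal U$ and satisfy (4.3). Both conditions are open. □

### 4.3. Small step sizes.

It remains to show that an orbit approaching the pole enters the trapping region instead of jumping across it. We say that the iteration *halts* if $\mathbf q_j^*\mathbf p_j=0$ for some $j$.

**Theorem 4.5.** *Let $\mathbf A$ be admissible and $(\mathbf p_0,\mathbf q_0)$ regular. There is $h_0>0$, depending on these data, such that the following holds for all $0<h<h_0$.*

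(i) *If the flow* (1.2) *blows up, then the iteration* (1.1) *halts or is trapped.*

(ii) *Otherwise the leftmost eigenvalue, say $\lambda_1$, is real, $\theta_j\to\lambda_1$, and $\mathbf p_j,\mathbf q_j$ converge in angle to $\mathbf P_1\mathbf p_0,\mathbf P_1^T\mathbf q_0$.*

*Proof.* For (i), let $t_*$ be the blow-up time and apply Proposition 4.3 with $\bar h=1$. Put $v=1/(h\theta)$ and $\sigma=v/(1+v)$, so that $\tau=h\sigma$. For weights in $\mathcal U$, (4.1) becomes

$$
v'=\frac{v-2\sigma+b_2\sigma^2}{1-2b_2\sigma+b_3\sigma^2},\qquad b_2=O(h),\quad b_3=O(h^2).\tag{4.10}
$$

If $v\ge-\frac12$, then $|\sigma|\le1$, and one step changes the exponents $f_i$ in the definition of $\mathcal U$ by $O(h)$.

• *The orbit comes within a few steps of the pole.* Along the flow,

$$
1/\theta=-2F/F_t=2(t_*-t)+O\big((t_*-t)^2\big).
$$

Fix a small $\delta>0$. Euler's method converges on $[0,t_*-\delta]$. For small $h$, the iterate with index $\lfloor(t_*-\delta)/h\rfloor$ therefore has $|f_i|\le C\delta$ and $\delta/h\le v\le3\delta/h$, with $C$ independent of $\delta$.

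While $3\le v\le3\delta/h$ and the weights lie in $\mathcal U$, (4.10) gives $v'=v-2\sigma+O(\delta)$ with $\frac34\le\sigma\le1$. For small $\delta$, then,

$$
v-\tfrac52\le v'\le v-1.
$$

Within $3\delta/h$ steps we reach $v\in[\frac12,3]$. The $f_i$ change by $O(\delta)$ in total, so a small enough $\delta$ keeps $|f_i|<\varepsilon/2$ throughout.

• *A bounded number of further steps reaches the trap.* For $v\in[-\frac12,4]$, (4.10) reads

$$
v'=\Phi(v)+O(h),\qquad \Phi(v)=\frac{v(v-1)}{v+1}.
$$

The map $\Phi$ sends $[-\frac14,3]$ into itself, since its minimum there is $2\sqrt2-3$ and its maximum is $\frac32$. For $v\ge1$ we have $0\le\Phi(v)\le v-1$. For $0<v<1$,

$$
\Phi(\Phi(v))=v\left(1-\frac{4v^2}{(1+v)(1+v^2)}\right)\in(0,v).
$$

Every $\Phi$-orbit starting in $[\frac12,3]$ therefore tends to zero. By compactness, there is $L$ such that each of these orbits enters $|v|<1/(4\Omega)$ within $L$ steps.

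Unless it halts, the actual orbit follows the $\Phi$-orbit to within $O(h)$ during these steps, and its weights stay in $\mathcal U$. For small $h$ it thus reaches $0<|v|<1/(2\Omega)$. There $w$ is real and $|w|\ge2\Omega-1-O(h)>\Omega$. Proposition 4.3 proves (i).

• *Without blow-up the iteration converges.* The leftmost member $\lambda_1$ of $\Lambda$ dominates $F(t,0)$ for large $t$. If it were nonreal, $F(t,0)$ would change sign, so in case (ii) it is real. Along the flow, $\chi=\sum_{i>1}|a_i/a_1|$ tends to zero. Convergence of Euler's method on a finite interval gives an iterate with $\chi\le\frac12$ for all small $h$. When $\chi\le\frac12$, we have $m_0\ne0$ and $|\theta|\le3\max_i|\lambda_i|$. Hence, for $i>1$ and some $c>0$,

$$
\left|\frac{1+h(\theta-\lambda_i)}{1+h(\theta-\lambda_1)}\right|=1-h\operatorname{Re}(\lambda_i-\lambda_1)+O(h^2)\le1-ch.
$$

The condition $\chi\le\frac12$ persists, and the unwanted components decay geometrically relative to the first. □

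We add three remarks.

(1) Rescaling the iterates to restore $\mathbf q_j^*\mathbf p_j=\mathbf q_0^*\mathbf p_0$ changes neither their directions nor $\theta_j$. Properties (a), (c), and (d) survive it.

(2) Complex starts remove blow-up from the flow almost surely. For fixed $\mathbf p_0\ne\mathbf 0$, the equation $F(t,0)=0$ imposes two real conditions on $\mathbf q_0$, with only one free parameter $t$. By Corollary 4.4, the iteration from a complex Gaussian start is nevertheless trapped with positive probability for every $h>0$.

(3) The drift bound in [6, Theorem 6.1] is a constant multiple of $\sum_{r\le j}(1+\sec\angle(\mathbf p_r,\mathbf q_r))^2\|\mathbf p_r\|\|\mathbf q_r\|$. On a real trapped orbit, $\mathbf q_\infty^*\mathbf A\mathbf p_\infty\ne0$, so $\sec\angle(\mathbf p_j,\mathbf q_j)\asymp|\theta_j|\asymp\sqrt j$. The bound is then of order $j^{3/2}|\mathbf q_j^T\mathbf p_j|$, while the true drift at step $j+1$ is of order $j|\mathbf q_j^T\mathbf p_j|$. On these orbits it overestimates a factorially growing quantity by only a factor of order $\sqrt j$.

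## 5. The frequency of breakdown.

Let $\mathbf p_0,\mathbf q_0$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $B(\mathbf A)$ be the probability that (1.2) blows up.

**Corollary 5.1.** *For admissible $\mathbf A$, as $h\to0$, the probability that* (1.1) *is trapped tends to $B(\mathbf A)$, and the probability that $\theta_j$ converges tends to $1-B(\mathbf A)$.*

*Proof.* Fix $h$. Clearing denominators in (2.1) gives the polynomial map $a_i\mapsto a_i\big((1-h\lambda_i)m_0+hm_1\big)^2$. Halting at step $j$ thus implies that a certain polynomial in $(\mathbf p_0,\mathbf q_0^T)$ vanishes. This polynomial equals one at a possibly complex pair with weights $(1,0,\dots,0)$, so it is not identically zero. Halting therefore has probability zero. Now apply Lemma 2.2, Theorem 4.5, and dominated convergence. □

The next result bounds $B(\mathbf A)$. Its last part concerns the test matrices of [6, section 6.3]. Let $\mathbf T_n$ be the $n\times n$ tridiagonal Toeplitz matrix with subdiagonal $-1-\rho$, diagonal $2$, and superdiagonal $-1+\rho$, where $\rho=1/(20(n+1))$. These matrices have distinct real eigenvalues, so they are admissible.

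**Theorem 5.2.** *Let $\mathbf u$ be uniformly distributed on the unit sphere of $\mathbb R^n$.*

(i) *If $\mathbf A$ is admissible and its eigenvalues of least real part are simple, then*

$$
B(\mathbf A)\ge\frac1\pi\,\mathbb E\arccos|u_1|\ge\frac12-\frac1{2\sqrt n}.
$$

*The first inequality is an equality for $\mathbf A=\mathbf I-\mathbf e_1\mathbf e_1^T$.*

(ii) *The supremum of $B(\mathbf A)$ over real symmetric matrices of order $n$ is*

$$
1-\frac2{4^n}\binom{2n}n=1-\frac{2+o(1)}{\sqrt{\pi n}}.
$$

(iii) *There are absolute constants $c,C>0$ such that $B(\mathbf T_n)\ge1-Cn^{-c}$.*

*Proof.* (i) If the leftmost eigenvalues are nonreal, then $B(\mathbf A)=1$ by Lemma 2.2 and Theorem 4.5(ii). Otherwise $\mathbf P_1$ has a one-dimensional range, spanned by a real unit vector $\mathbf x$. The function $e^{2t\lambda_1}F(t,0)$ starts at $\mathbf q_0^T\mathbf p_0$ and tends to $\mathbf q_0^T\mathbf P_1\mathbf p_0$. Given $\mathbf p_0$, these numbers have opposite signs with probability

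$$
\frac1\pi\angle(\mathbf p_0,\mathbf P_1\mathbf p_0)\ge\frac1\pi\arccos\frac{|\mathbf x^T\mathbf p_0|}{\|\mathbf p_0\|},
$$

where the angle lies in $[0,\pi]$. This gives the first bound. For $\mathbf A=\mathbf I-\mathbf e_1\mathbf e_1^T$, the last inequality is an equality and $F(\cdot,0)$ is monotone, so the bound is attained. The second bound follows from $\arccos y\ge\frac\pi2(1-y)$ on $[0,1]$ and $\mathbb E|u_1|\le n^{-1/2}$.

(ii) By orthogonal invariance, take $\mathbf A=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_1\le\dots\le\mu_n$. Put $S_k=\sum_{i\le k}(\mathbf p_0)_i(\mathbf q_0)_i$. Summation by parts gives

$$
F(t,0)=\sum_{k<n}S_k\big(e^{-2t\mu_k}-e^{-2t\mu_{k+1}}\big)+S_ne^{-2t\mu_n}.
$$

If all $S_k$ have the same sign, there is no blow-up. Sparre Andersen's theorem [12] states that a random walk with independent, identically distributed, symmetric, continuously distributed steps has its first $n$ partial sums positive with probability $4^{-n}\binom{2n}n$. This proves the upper bound.

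For $\mu_i=L^{2i}$ we have $F(L^{-2k-1},0)\to S_k$ as $L\to\infty$. Any sign change among the $S_k$ thus forces blow-up for large $L$, and Fatou's lemma shows that the bound is approached.

Part (iii) is proved in Appendix A. □

For symmetric $\mathbf A$, the choice $\mathbf q_0=\mathbf p_0$ prevents blow-up. Nonnormality defeats this choice already in dimension three, with a fixed spectrum. Let

$$
\mathbf A_L=\begin{bmatrix}0&L&L^2\\0&1&3L\\0&0&2\end{bmatrix}.
$$

With $z=e^{-2t}$, the $(1,3)$ entry of $e^{-2t\mathbf A_L}$ is $L^2(z-1)(2z-1)$, and the other entries are polynomials in $z$ with coefficients $O(L)$. Fix any real start with $\mathbf q_0^T\mathbf p_0\ne0$ and $(\mathbf q_0)_1(\mathbf p_0)_3\ne0$. For large $L$, $F(t,0)$ is a quadratic in $z$ with nonzero coefficients and simple roots, one of them near $\frac12$. Triple zeros of $F(\cdot,s)$ are impossible because $d=3$. The start is therefore regular, the flow blows up, and Theorem 4.5(i) applies. In particular, for Gaussian $\mathbf q_0=\mathbf p_0$, the blow-up probability tends to one as $L\to\infty$.

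## 6. Summary.

For generic real data and sufficiently small steps, the two-sided Euler iteration converges exactly when the flow avoids blow-up. Otherwise, unless it divides by zero, it follows the pole along a zero curve of the backward heat equation and tends to a mixture of two eigenvectors. For Gaussian starts and a simple leftmost eigenvalue, the limiting probability of this failure is at least $\frac12-\frac1{2\sqrt n}$. A restriction on the start, such as that in [6, Theorem 4.2], is therefore necessary for both the flow and the iteration. We have not determined the best exponent in Theorem 5.2(iii), and we have not treated higher-order or preconditioned two-sided discretizations.

## Appendix A. The tridiagonal test matrices.

We prove Theorem 5.2(iii) by finding on the order of $\log n$ times at which the values of $F(\cdot,0)$ are weakly correlated. The final comparison of Gaussian densities is a standard device, used for example in [4, section 2.1].

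Let $\mathbf D=\operatorname{diag}(1,r,\dots,r^{n-1})$ with $r=\sqrt{(1+\rho)/(1-\rho)}$. Its diagonal entries lie in $[1,1.1]$. The matrix $\mathbf D^{-1}\mathbf T_n\mathbf D$ is symmetric, with eigenvalues $2-2\sqrt{1-\rho^2}\cos(i\pi/(n+1))$ and an orthogonal eigenvector matrix $\mathbf V$. After rescaling time and removing a positive factor, $F(t,0)$ becomes

$$
\mathbf q_0^T\mathbf{DV}\big(e^{-t\nu_i}g_i\big)_{i=1}^n,\qquad \mathbf g=\mathbf V^T\mathbf D^{-1}\mathbf p_0,
$$

where

$$
\nu_i=(n+1)^2\sin^2\frac{i\pi}{2n+2}\in[i^2,3i^2].
$$

The covariance of $\mathbf g$ lies between $\mathbf I/1.21$ and $\mathbf I$. By the exponential tail bounds for chi-squared variables, outside an event of probability $O(e^{-c\sqrt n})$ we have

$$
\frac m2\le\sum_{i\le m}g_i^2\le2m\qquad(\sqrt n\le m\le n).\tag{A.1}
$$

Fix $\mathbf p_0$ satisfying (A.1). For an integer $L\ge2$, let $N_k=\lceil\sqrt n\,\rceil L^{k-1}$, $k=1,\dots,M$, where $M$ is the largest index with $N_M\le n$. Put $\mathbf u_k=(e^{-\nu_i/N_k^2}g_i)_i$. Then $\|\mathbf u_k\|^2\ge e^{-6}N_k/2$. For $k<l$, splitting the indices into blocks of length $N_k$ gives

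$$
0\le\mathbf u_k^T\mathbf u_l\le\sum_{b\ge0}2(b+1)N_ke^{-b^2}\le4N_k.
$$

The cosine of the angle between $\mathbf u_k$ and $\mathbf u_l$ is thus at most $8e^6L^{-(l-k)/2}$. By Gershgorin's theorem, we can fix an absolute constant $L$ such that the matrix $\mathbf U$ with columns $\mathbf u_k/\|\mathbf u_k\|$ has condition number at most $1.2$. Then $\mathbf Y=\mathbf{DVU}$ has condition number at most $\frac32$.

If there is no blow-up, all entries of $\mathbf Y^T\mathbf q_0$ have the same sign. The density of this Gaussian vector at $\mathbf z$ is at most

$$
(2\pi)^{-M/2}\sigma_{\min}(\mathbf Y)^{-M}\exp\big(-\|\mathbf z\|^2/(2\sigma_{\max}(\mathbf Y)^2)\big).
$$

Each orthant therefore has probability at most $(3/4)^M$, and

$$
1-B(\mathbf T_n)\le2(3/4)^M+O(e^{-c\sqrt n}).
$$

Since $M=\log n/(2\log L)+O(1)$, the result follows. □
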